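# Neuron-specific voltage fluctuations vanish in randomly wired conductance-based networks with synapses of size $o(1/\log K)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortical neurons display large voltage fluctuations that are strongly but imperfectly correlated. Feedforward conductance-based models reproduce them when part of the input synchrony is specific to each neuron. We ask whether a randomly wired recurrent network can supply such inputs. We study the reset-free voltage of single-compartment neurons with about $K$ independent synapses of dimensionless weight at most $w$. If $K\to\infty$ and $w\log K\to0$, then at every time all but a vanishing fraction of the neurons follow the voltage computed from the mean weights. Under mild bounds on the external drive, this holds with high probability over the wiring, *simultaneously for all spike trains with a refractory period*. In a homogeneous population, voltage fluctuations therefore vanish or become perfectly correlated, whatever the fraction of shared inputs. Escaping this conclusion requires of order $1/w$ nats of nonrandom wiring per neuron, and this order is attained at fixed connection probability. We also find the exact critical value of $w\log K$ above which a macroscopic cascade of spikes is possible while the mean voltage stays below threshold. This last result concerns sparse Erdős–Rényi networks with instantaneous synapses, a common delay, one spike per neuron, and a threshold in the lower half of the voltage range.

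## Author summary

Weak synchrony among the inputs of a neuron can explain why its voltage is so variable, but where this synchrony comes from is unknown. One candidate is that it arises by itself in a randomly connected circuit. We test this idea on an idealized model by bounding what any pattern of spikes could do. When synapses are numerous and weak enough, no pattern can give an appreciable fraction of statistically identical neurons a voltage that differs from the others. Within the model, neuron-specific fluctuations require either stronger synapses or a quantifiable amount of structure in the wiring.

## Introduction

In behaving animals, the voltage of a cortical neuron fluctuates by several millivolts around a mean that can lie well below threshold [3]. Neighboring neurons share much of these fluctuations, yet spikes are triggered by brief depolarizations that the neighbors do not receive [4]. Becker, Baccelli and Taillefumier [1], building on [2], computed the voltage moments of conductance-based neurons under synchronous drive. They showed that weak synchrony accounts for the measured variance, covariance and skewness. Let $\rho$ be the spiking correlation between two inputs of one neuron, and $\rho'$ that between inputs of different neurons. For large input numbers their voltage correlation approaches $\rho'/\rho$, and the data call for $\rho'/\rho\simeq0.6$–$0.8$. Part of the synchrony must thus be specific to each neuron.

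In [1, 2] the synchrony is imposed. Both works leave open how a recurrent network generates it, and [1] poses the question for networks with a prescribed degree of shared inputs. The difficulty is that spikes depend on the wiring. A network might fire precisely those groups of neurons that happen to converge on common targets.

Existing approaches do not settle this possibility. Sanzeni, Histed and Brunel [5] found that asynchronous irregular firing emerges for weights of order $1/\log K$. Their mean-field analysis treats inputs as independent, so it cannot say whether synchrony would rescue weaker synapses. Zhu, Ocker and Rosenbaum [6] observed in simulations that correlated afferents restore the voltage variance for weights of order $1/\sqrt K$, and that the standard approximation then fails. The influence of architecture on correlations has been analyzed for binary neurons [7]. Rigorous limit theorems treat specific dynamics, mostly with weights of order $1/K$ or with additive synapses, over limited time horizons [8–10]. Closest in spirit is a mixing estimate of Song [11], which is uniform over firing histories and gives a mean-field comparison for a fixed synaptic kernel before any grazing of threshold.

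Here we answer the question in the limit $w\log K\to0$, without solving for the dynamics. Our first result bounds the number of neurons that *any* activity can drive away from their mean-field voltage (Theorem 1). For refractory spike trains and suitably bounded drive, it shows that homogeneous random networks cannot produce the regime of [1] (Corollaries 2 and 3). Our second result identifies the exact critical value of $w\log K$ for single-spike cascades with instantaneous synapses and a common delay (Theorem 4). Our third result shows that, at fixed connection probability, our lower bound on the necessary wiring structure has the right order (Theorem 5).

Technically, we write the voltage as the expected outcome of a vote, as in the duality for voter models [12]. A neuron then behaves as a poll of about $1/w$ independent voters, whereas specifying a spike takes only about $\log K$ nats. The argument borrows ideas from tail bounds for read-$k$ families [13], from Maurey's sampling method [14], and from discrepancy bounds for random graphs [15].

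Our results are restrictions on what a network can do. They do not determine which activity it selects, and they do not exclude synchrony shared by a whole population.

## Methods

### Conductance-based neurons

We consider $N$ neurons $a$ and $M\ge N$ sources $b$, each excitatory or inhibitory. The sources comprise the neurons themselves and any afferents. We rescale voltage so that the inhibitory and excitatory reversal potentials are $0$ and $1$. The *free voltage* $U_a\in[0,1]$, which ignores resets as in [1], obeys

$$
\dot U_a=G_{\mathrm e,a}(1-U_a)-G_{\mathrm i,a}U_a,\qquad G_{\alpha,a}=c_\alpha+\sum_{b\text{ of type }\alpha}w_{ab}\,\nu_b .\tag{1}
$$

Here $\nu_b$ is the spike train of $b$ convolved with a nonnegative waveform of unit area, which may include a delay. A rectangular waveform gives the all-or-none model of [1]. The conductances $c_{\mathrm e},c_{\mathrm i}$ are common to all neurons. A leak with time constant $\tau$ and resting potential $v_{\mathrm L}$ contributes $v_{\mathrm L}/\tau$ to $c_{\mathrm e}$ and $(1-v_{\mathrm L})/\tau$ to $c_{\mathrm i}$.

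For instantaneous synapses, a volley with total weights $W_{\mathrm e},W_{\mathrm i}$ acts by the Marcus rule used in [1]:

$$
U\mapsto U+\Big(\frac{W_{\mathrm e}}{W_{\mathrm e}+W_{\mathrm i}}-U\Big)\big(1-e^{-W_{\mathrm e}-W_{\mathrm i}}\big).\tag{2}
$$

This is Eq. (1) run over an inserted unit interval on which $c_\alpha=0$, and $\nu_b$ is $1$ for the sources in the volley and $0$ otherwise. We always make this insertion, so Eq. (1) covers both cases.

### Activities and spikes

An *activity* is any collection of nonnegative, locally integrable functions $\nu_b,c_{\mathrm e},c_{\mathrm i}$. It may depend on the weights in any way. Fix positive constants $\tau,\tau_{\mathrm r},C_0$. An activity defined for all times is *regular* if each source has a fixed waveform and interspike intervals of at least $\tau_{\mathrm r}$, and if, in real time,

$$
1/\tau\le c_{\mathrm e}+c_{\mathrm i}\le C_0(1+Kw)/\tau ,
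$$

with $K$ and $w$ defined below.

An *integrate-and-fire* neuron follows Eq. (1) between spikes. It fires when its voltage is at least $\theta$, unless it has fired within the last $\tau_{\mathrm r}$, and is then reset to a value in $[0,\theta)$. Since Eq. (1) preserves order, its voltage never exceeds $U_a$. Hence **a spike of $a$ requires $U_a\ge\theta$**. Unless integrate-and-fire neurons are named, this is all we assume about spike generation.

### Random wiring

A *random ensemble* $\mathsf P$ is a law under which the weights are independent and satisfy

$$
0\le w_{ab}\le w,\qquad \mathbb E_{\mathsf P}[w_{ab}]\le pw,\qquad p\le 1,\qquad K:=pM\ge2 .
$$

In an Erdős–Rényi network, $K$ is the mean input number and $p$ is the fraction of shared inputs.

The *mean-field voltage* $\bar U_a$ solves Eq. (1) with the same activity and with $w_{ab}$ replaced by $\mathbb E_{\mathsf P}[w_{ab}]$. The ensemble is *homogeneous* if these means do not depend on $a$, and we then write $\bar U$. Networks with several cell types are treated one target population at a time.

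We measure the structure of any other wiring law $\mathsf Q$ by the relative entropy $D(\mathsf Q\|\mathsf P)$. The *weak-synapse limit* is $K\to\infty$ with $w\log K\to0$. It includes the scalings $w\sim1/K$ and $w\sim1/\sqrt K$, and it places no condition on $p$.

### Voltage as a vote

Draw independent Poisson processes of marks with intensities $G_{\mathrm e,a}$ and $G_{\mathrm i,a}$ on $[0,t]$. Let $\sigma_\alpha$ be the time of the last mark of type $\alpha$, or $0$ if there is none. Variation of constants in Eq. (1) gives

$$
U_a(t)=\mathbb P[\sigma_{\mathrm e}>\sigma_{\mathrm i}]+U_a(0)\,\mathbb P[\sigma_{\mathrm e}=\sigma_{\mathrm i}=0],\qquad \mathbb P[\sigma_\alpha\le s]=e^{-\int_s^tG_{\alpha,a}} .\tag{3}
$$

Independence yields a *stability property*: changing the distribution function of one $\sigma_\alpha$ by at most $\eta$ changes $\mathbb P[\sigma_{\mathrm e}>\sigma_{\mathrm i}]$ by at most $\eta$.

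## Results

### A bound valid for every activity

**Theorem 1.** *Let $\mathsf P$ be a random ensemble. Let $0<\delta\le1$ and $\kappa>0$ satisfy $\kappa w\le\delta/8$, and set $H=\log(300K/\delta)$. There is a function $X\ge0$ of the weights, with $\mathbb E_{\mathsf P}[e^X]\le2$, such that the following holds.*

*Take any activity on any interval $[0,T]$ with $\int_0^T\nu_b\le\kappa$ for all $b$, and any initial voltages. Put*

$$
S=\sum_b\int_0^T\nu_b,\qquad L=\int_0^T(c_{\mathrm e}+c_{\mathrm i}).
$$

*Let $J$ be the number of neurons for which $|U_a(t)-\bar U_a(t)|\ge\delta$ at some time $t$ with $\int_0^t(c_{\mathrm e}+c_{\mathrm i})\ge\log(8/\delta)$. Then*

$$
\frac{\delta^2}{2}\,J\le wHS+2\kappa w\,(HJ+X)+(L+1)\Big(H+\frac1p\Big).\tag{4}
$$

The proof is in S1 and S2 Appendices. Since $S$ counts delivered spikes, the first term says that one spike can pay for about $w\log K/\delta^2$ neuron-specific excursions. The wiring enters only through $X$, so a single event of high probability controls all activities and all time windows.

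**Corollary 2.** *Suppose $M\le C_0N$. Let $F_\delta$ be the largest fraction of neurons that reach $|U_a-\bar U_a|\ge\delta$ within one interval of length $\tau$, over all such intervals and all regular activities. If the weights have any law $\mathsf Q$, then*

$$
\mathbb E_{\mathsf Q}[F_\delta]\le C\left[\Big(w+\frac1K\Big)\log K+\frac{w\,D(\mathsf Q\|\mathsf P)}{N}\right],\tag{5}
$$

*where $C$ depends only on $\delta$, $\tau/\tau_{\mathrm r}$ and $C_0$.*

### Impact on voltage covariability and spiking

**Corollary 3.** *Let $\mathsf P$ be homogeneous and $M\le C_0N$. Draw the weights from $\mathsf P$, or from any $\mathsf Q$ with $D(\mathsf Q\|\mathsf P)=o(N/w)$. Fix $0<\delta\le1$. In the weak-synapse limit, the following quantities tend to zero in probability, uniformly over time and over regular activities:*

1. *the dispersion $N^{-1}\sum_a\big(U_a(t)-\bar U(t)\big)^2$;*
2. *the number of spikes per neuron, in an interval of length $\tau$, that are fired while $\bar U\le\theta-\delta$;*
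3. *for integrate-and-fire neurons, at any time when $\bar U\ge\theta+\delta$, the fraction of neurons that have not fired during the preceding time $\tau_{\mathrm r}+\tau\log(2/\delta)$.*

Both corollaries are proved in S3 Appendix.

Consider a recording in which two free voltages have temporal standard deviations $s_a,s_{a'}$ and correlation $\rho_{aa'}$. The variance of their difference is at least $2(1-\rho_{aa'})s_as_{a'}$. The first statement therefore gives

$$
\frac1{N^2}\sum_{a,a'}(1-\rho_{aa'})\,s_as_{a'}\longrightarrow0 .\tag{6}
$$

The regime of [1], with nonvanishing variance and correlation $\rho'/\rho<1$, is thus unattainable in this limit for every fraction $p$ of shared inputs.

The first statement also identifies $\bar U$ with the population average of the free voltages. By the second, if the firing rate does not vanish, almost every spike occurs while almost every free voltage is near or above threshold. By the third, $\bar U$ can exceed threshold appreciably only if nearly all integrate-and-fire neurons have just fired.

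### The critical synaptic strength

The scale $1/\log K$ is not an artifact of the proof. In the following setting we can locate the transition exactly.

Let $M=N$, with at least half of the neurons excitatory. Let each weight independently equal $w$ with probability $p$, and $0$ otherwise. A *cascade* is an activity on an interval $[0,T]$ such that:

- synapses are instantaneous, and all spikes arrive after the same delay $d>0$;
- all voltages start at $0$, with no spike in transit, and $\int_0^T(c_{\mathrm e}+c_{\mathrm i})\le C_0Kw$;
- each neuron fires at most once, and each firing neuron either is a *seed* or has $U_a\ge\theta$ when it fires.

Another common starting voltage can be produced by an initial pulse of $c_{\mathrm e}$. Given $m<\theta$, we call a cascade *subthreshold* if $\bar U\le m$ throughout. Define

$$
\varphi(x,y)=x\log\frac xy-x+y,\qquad z_v=\log\frac1{1-v},\qquad I(\theta,m)=\varphi(z_\theta,z_m).\tag{7}
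$$

**Theorem 4.** *Fix $0<m<\theta\le1/2$. Let $K\to\infty$, $p\to0$ and $w\log K\to\gamma\in(0,\infty)$.*

1. *If $\gamma<I(\theta,m)$, there is a constant $C$ such that, with probability tending to one, every subthreshold cascade with $S_0$ seeds has at most $CS_0+o(N)$ spikes.*
2. *If $\gamma>I(\theta,m)$ and $C_0$ is large enough, then with probability tending to one there is a subthreshold cascade with $o(N)$ seeds and at least $N/4$ spikes.*

The proof occupies S4–S6 Appendices. The cascade in the second part lets only some of the suprathreshold neurons fire. We do not claim that integrate-and-fire dynamics selects it.

The constant $I(\theta,m)$ is the large-deviation cost of a single excitatory Poisson volley. No arrangement of spike times, inhibition or hidden correlations does better.

For illustration, take the reversal potentials $-10$ and $60$ mV of [1], a threshold of $15$ mV, and a mean-field voltage of at most $5$ mV. Then $I\simeq0.067$. Read at face value for $K=1000$, this asymptotic threshold is $w\simeq0.01$. That is the large excitatory weight considered in [1], and ten times the moderate one.

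### The amount of structure required

By Eq. (5), if $\mathbb E_{\mathsf Q}[F_\delta]$ stays bounded away from zero in the weak-synapse limit, then $D(\mathsf Q\|\mathsf P)\ge cN/w$ for some $c>0$. When $Kw\simeq1$, as in [1], this is a fixed number of nats per synapse. Mild constraints fall short. For instance, conditioning an Erdős–Rényi network to have exactly $K$ inputs per neuron costs $O(N\log K)=o(N/w)$.

A planted synfire chain [16] shows that the order $N/w$ is correct.

**Theorem 5.** *Fix $p\in(0,1)$, voltages $v_{\mathrm L}<m<\theta<1$, a period $\mathcal T>\tau_{\mathrm r}$, and $\beta\in(0,1]$ with $\beta/(1+\beta)<m$. Let $\mathsf P$ be the Erdős–Rényi ensemble on $N/2$ excitatory neurons of weight $\beta w$ and $N/2$ inhibitory neurons of weight $w$. Put $g=\lceil z_\theta/(\beta w)\rceil$, and let $N/(2g)\ge2$ be an integer.*

*In the weak-synapse limit there are laws $\mathsf Q$ with $D(\mathsf Q\|\mathsf P)=O(N/w)$ for which the following holds with probability tending to one. The leaky integrate-and-fire network with instantaneous synapses, delay $2g\mathcal T/N$ and no external drive has a solution in which every neuron fires with period $\mathcal T$, while $\bar U\le m$ at all times. If also $Kw\to\infty$, every neuron has $(1+o(1))K$ inputs and every pair shares a fraction $p+o(1)$ of them.*

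The proof is in S7 Appendix. When $Kw\to\infty$, the laws $\mathsf P$ and $\mathsf Q$ asymptotically agree in synaptic strengths, input numbers and shared inputs. Yet sustained firing with $\bar U\le m$ is impossible under the first and occurs under the second.

## Discussion

### Origin of the synchrony

The analysis of [1] describes the inputs that conductance-based neurons need. Our results constrain the circuits that can provide them. With weak synapses, prescribing the degree of shared inputs is not enough.

Theorem 1 also applies to inhomogeneous ensembles, such as clustered or spatially organized ones. There it says that voltage differences between neurons must already be present in the mean connectivity. Correlated afferents can restore the variance, as observed in [6]. Under the hypotheses of Corollary 3, however, the restored variance of the free voltage is entirely shared within each homogeneous population.

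### Role of conductances

Eq. (3) makes the voltage an average of reversal potentials, however large the total conductance. This is why $K$ enters the leading term of Eq. (4) only through its logarithm. Current-based neurons have no such representation, and balanced networks of them keep neuron-specific fluctuations at $w\sim1/\sqrt K$ [17].

### Limitations

The constants in Eq. (5) are not optimized, so we exclude scaling regimes rather than particular finite networks. Weights are bounded by $w$, which leaves out heavy-tailed distributions. Within a target population, waveforms and delays may depend on the source but not on the target. We do not treat release failures, or dendrites, which have been proposed as another source of variability [18]. Finally, we do not know the exact critical constant when neurons fire repeatedly or delays differ.

## Supporting information

We use three standard facts [19].

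- Hoeffding's lemma: $\mathbb E e^{\lambda(y-\mathbb Ey)}\le e^{\lambda^2/8}$ for $y\in[0,1]$.
- The entropy inequality: $\mathbb E_{\mathsf Q}X\le D(\mathsf Q\|\mathsf P)+\log\mathbb E_{\mathsf P}e^X$.
- The Chernoff bound: $\mathbb P[\varphi(\xi,\mathbb E\xi)\ge x]\le2e^{-x}$ for binomial $\xi$.

We set $\varphi(0,y)=y$, and $\varphi(x,0)=\infty$ for $x>0$. The function $\varphi$ is nonnegative, convex and homogeneous of degree one, hence subadditive.

### S1 Appendix. Discretized votes

Put $\epsilon=\delta/8$ and fix an activity as in Theorem 1, with $L>0$. Cut $[0,T]$ into $n=\lceil(L+pwS)/\epsilon\rceil$ consecutive blocks, on each of which $c_{\mathrm e}+c_{\mathrm i}+pw\sum_b\nu_b$ has integral at most $\epsilon$.

A *voter* is a family of independent Poisson processes of marks, with intensity $w\nu_b$ for each source $b$ and $c_\alpha$ for each common channel. Neuron $a$ retains all common marks, and retains each mark of $b$ independently with probability $w_{ab}/w$. Given the weights, the retained marks of type $\alpha$ are Poisson with intensity $G_{\alpha,a}$.

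Let $t$ lie in block $\ell$. Let $B_{\mathrm e}$ be the last of the blocks $1,\dots,\ell$ containing a retained excitatory mark. Let $B_{\mathrm i}$ be the last of the blocks $1,\dots,\ell-1$ containing a retained inhibitory mark. Each is $0$ if no such block exists.

The *vote* $y\in[0,1]$ is the probability, over the retention step alone, that $B_{\mathrm e}\ge B_{\mathrm i}$. It depends only on $\ell$, on the number of marks of each source and channel in each block, and on the weights $w_{ab}$ of the sources that carry a mark.

**Lemma 6.** *Let $\mathbb E_{\mathrm v}$ denote the average over the voter. For all weights, $\mathbb E_{\mathrm v}y\ge U_a(t)$. If $\int_0^t(c_{\mathrm e}+c_{\mathrm i})\ge\log(1/\epsilon)$, then $\mathbb E_{\mathrm v}\mathbb E_{\mathsf P}\,y\le\bar U_a(t)+4\epsilon$, the activity being held fixed.*

*Proof.* The event $\sigma_{\mathrm e}\ge\sigma_{\mathrm i}$ implies $B_{\mathrm e}\ge B_{\mathrm i}$, so Eq. (3) gives the first claim.

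For the second, draw both the weights and the marks at random. Retained excitatory and inhibitory marks remain independent, because they involve disjoint sets of weights. Each block contains at most $\epsilon$ retained marks on average. If $B_{\mathrm e}\ge B_{\mathrm i}$ holds but $\sigma_{\mathrm e}>\sigma_{\mathrm i}$ fails, one of three events occurs.

- Block $\ell$ contains a retained mark. This has probability at most $\epsilon$.
- $B_{\mathrm e}=B_{\mathrm i}\ge1$. By independence, this has probability at most $\max_{j\ge1}\mathbb P[B_{\mathrm e}=j]\le\epsilon$.
- Blocks $1,\dots,\ell$ contain no retained mark. Because of the common marks, this has probability at most $\epsilon$.

It remains to show that $\mathbb P[\sigma_{\mathrm e}>\sigma_{\mathrm i}]\le\bar U_a(t)+\epsilon$. We have $\mathbb P[\sigma_\alpha\le s]=\mathbb E_{\mathsf P}e^{-Z}$, where $Z=\int_s^tG_{\alpha,a}$ is a nonnegative constant plus independent terms in $[0,\kappa w]\subset[0,\epsilon]$. Put $z=\mathbb E_{\mathsf P}Z$. Jensen's inequality and the bound $e^{-x}\le1-(1-\epsilon/2)x$ on $[0,\epsilon]$ give

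$$
e^{-z}\le\mathbb E_{\mathsf P}e^{-Z}\le e^{-(1-\epsilon/2)z}\le e^{-z}+\epsilon/2 .
$$

As a function of $s$, $e^{-z}$ is the distribution function in Eq. (3) for $\bar U_a$. Applying the stability property to each type concludes the proof. ∎

### S2 Appendix. Proof of Theorem 1

Let $k=\lfloor1/(\kappa w)\rfloor$, so that $1/k\le2\kappa w$.

**Definition of $X$.** For each $n\ge1$, consider an alphabet $\mathcal A_n$ made of *marks* $(b,j,\ell)$ and $(\alpha,j,\ell)$, and of *queries* $(a,\pm,\ell)$. Here $j\le k$ labels a voter and $\ell\le n$ a block. Since $N\le M$ and $M\ge2$, we have $|\mathcal A_n|\le4Mkn$.

A *word* $\omega$ is a finite multiset of letters. It is *admissible* if each source occurs with at most one voter and each neuron is queried at most once. A query of $a$ and the marks of voter $j$ determine a vote $y_{a,j}$ as in S1 Appendix, with excitation and inhibition exchanged if the sign is negative. This vote is a function of the weights that refers to no activity. Set

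$$
\Gamma_\omega=\sum_{a\text{ queried}}\ \sum_{j=1}^k\Big[2\delta\big(y_{a,j}-\mathbb E_{\mathsf P}y_{a,j}\big)-\frac{\delta^2}2\Big].
$$

In an admissible word, different votes depend on disjoint sets of weights. They are therefore independent under $\mathsf P$, and Hoeffding's lemma gives $\mathbb E_{\mathsf P}e^{\Gamma_\omega}\le1$.

Put $q=1+4K/\epsilon$, so that $\log q+2\le H$. The numbers

$$
\pi(n,\omega)=(1-e^{-\epsilon})\,e^{-\epsilon(n-1)}\,(1-1/q)^{|\mathcal A_n|}\,q^{-|\omega|}
$$

sum to one over all $n$ and all words. Define $X=\log\big(1+\sum\pi(n,\omega)e^{\Gamma_\omega}\big)$, the sum running over all $n$ and all admissible words. Then $X\ge0$ and $\mathbb E_{\mathsf P}e^X\le2$.

We have $-\log(1-1/q)\le1/(q-1)$ and $1-e^{-\epsilon}\ge1/q$. Hence every admissible word satisfies

$$
\Gamma_\omega\le X-\log\pi(n,\omega)\le X+(|\omega|+1)\log q+\frac{kn\epsilon}{p}+\epsilon(n-1).\tag{8}
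$$

**Sampling a word from an activity.** Now fix the weights and the activity. We may assume $J\ge1$. Take the blocks of S1 Appendix. Query each of the $J$ neurons once, with the block and the sign of one of its deviations.

We couple $k$ voters so that no source is marked by two of them. A single voter marks $b$ with probability $q_b=1-\exp(-w\int\nu_b)\le1/k$. Independently for each $b$, assign $b$ to voter $j$ with probability $q_b$ for each $j$, and to no voter with probability $1-kq_b$. Give the chosen voter a Poisson process of intensity $w\nu_b$ conditioned to be nonempty. Draw the common marks independently.

Each voter then has exactly the law used in Lemma 6. The resulting random word is always admissible, and its mean length is $kwS+kL+J$.

By Lemma 6, applied to $1-U_a$ for negative queries, each of the $Jk$ terms of $\Gamma_\omega$ has mean at least $2\delta(\delta-4\epsilon)-\delta^2/2=\delta^2/2$. Average Eq. (8) over the word, use $\epsilon(n-1)\le L+pwS$, and divide by $k$:

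$$
\frac{\delta^2}2J\le\frac{X+J\log q}{k}+(wS+L)\log q+\frac{L+1}{p}+wS+\frac{L+pwS+\log q}{k}.
$$

Since $k\ge1$, $p\le1$ and $\log q+2\le H$, this implies Eq. (4). ∎

### S3 Appendix. Proofs of the corollaries

**Corollary 2.** Extend the given interval backward to a window of length $T=\tau(1+\log(8/\delta))$. Every time in the original interval then meets the condition of Theorem 1. The refractory period gives $\int\nu_b\le\kappa:=1+T/\tau_{\mathrm r}$.

If $\kappa w>\delta/8$, Eq. (5) is trivial for large $C$. Otherwise, insert in the right-hand side of Eq. (4) the bounds

$$
S\le\kappa M,\qquad J\le N,\qquad L\le C_0(1+Kw)T/\tau,\qquad H+1/p\le(H+1)M/K .
$$

With $M\le C_0N$, this gives $F_\delta\le C[(w+1/K)\log K+wX/N]$ for every wiring. The entropy inequality gives $\mathbb E_{\mathsf Q}X\le D(\mathsf Q\|\mathsf P)+\log2$, and Eq. (5) follows. ∎

**Corollary 3.** By Eq. (5), $F_\delta\to0$ in probability for each $\delta$. The first quantity is at most $\delta^2+F_\delta$ for every $\delta$. The second is at most $(1+\tau/\tau_{\mathrm r})F_\delta$, because a spike requires $U_a\ge\theta$.

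For the third, a neuron that has been silent for the stated time is not refractory, so its voltage is below $\theta$. Between spikes, the difference between this voltage and $U_a$ decays at rate at least $1/\tau$, so it is at most $\delta/2$. Thus $U_a\le\bar U-\delta/2$, and the fraction of such neurons is at most $F_{\delta/2}$. ∎

### S4 Appendix. The cheapest path to threshold

**Lemma 7.** *Let $0<m<\theta\le1/2$. Let $u$ and $v$ solve Eq. (1) on $[t_0,t]$ with conductances $G_\alpha$ and $\bar G_\alpha$, both starting from $0$. If $v\le m$ throughout and $u(t)\ge\theta$, then*

$$
\int_{t_0}^t\big[\varphi(G_{\mathrm e},\bar G_{\mathrm e})+\varphi(G_{\mathrm i},\bar G_{\mathrm i})\big]\ge I(\theta,m).
$$

*Proof.* Start both solutions from $\eta\in(0,\theta-m)$ instead. They stay positive, $v\le m+\eta$, and $u$ still reaches $\theta$. Let $t_2$ be the first time at which $u=\theta$, and $t_1$ the last earlier time at which $u=v$.

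On $[t_1,t_2]$, put $x=z_u$, $y=z_v$, $r=x/y\ge1$ and $\lambda=e^x-1$. Since $u\le1/2$, we have $\lambda\le1$. Eq. (1) becomes $\dot x=G_{\mathrm e}-\lambda G_{\mathrm i}$ and $\dot y=\bar G_{\mathrm e}-(e^y-1)\bar G_{\mathrm i}$. Therefore

$$
\frac{\mathrm d}{\mathrm dt}\varphi(x,y)=\big[G_{\mathrm e}\log r-(r-1)\bar G_{\mathrm e}\big]+\big[G_{\mathrm i}\log r^{-\lambda}+(r-1)(e^y-1)\bar G_{\mathrm i}\big].
$$

Convexity gives $e^y-1=e^{x/r}-1\le\lambda/r$. The weighted arithmetic–geometric mean inequality gives $r^{-\lambda}\le\lambda/r+1-\lambda$. Together they yield

$$
(r-1)(e^y-1)\le\lambda(1-1/r)\le1-r^{-\lambda}.
$$

For every $s>0$ we have $G\log s-(s-1)\bar G\le\varphi(G,\bar G)$. Apply this with $s=r$ in the first bracket and $s=r^{-\lambda}$ in the second. The derivative is thus at most the integrand in the lemma.

Finally, $\varphi(x,y)$ vanishes at $t_1$ and is at least $I(\theta,m+\eta)$ at $t_2$. Integrate and let $\eta\to0$. ∎

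### S5 Appendix. Proof of Theorem 4, first part

Write $I=I(\theta,m)$ and fix $\eta\in(0,1)$ with $(1-\eta)^2I>\gamma$. For $\epsilon>0$, let $\epsilon'>\epsilon$ solve $\varphi(\epsilon',\epsilon)=I$. Then $\epsilon'\to0$ as $\epsilon\to0$. Fix $L_0>7I$ large and $\epsilon$ small, so that

$$
\theta':=\theta-4\epsilon'-e^{-L_0/2}>m,\qquad I(\theta',m)\ge(1-\eta)I .
$$

**Blocks.** Given a subthreshold cascade, let $\Lambda(t)$ be $\int_0^t(c_{\mathrm e}+c_{\mathrm i})$ plus $pw$ times the number of spikes that have arrived by time $t$. Then $\Lambda(T)\le(C_0+1)Kw$.

Cut $[0,T]$ at the first times at which $\Lambda$ reaches or exceeds $\epsilon,2\epsilon,\dots$ The blocks are the distinct cut points and the intervals they delimit. They have three properties:

- there are at most $n=2\lfloor(C_0+1)Kw/\epsilon\rfloor+1$ blocks;
- each interval block has $\Lambda$-mass at most $\epsilon$;
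- with $h=2\lceil L_0/\epsilon\rceil+3$, any $h-1$ consecutive blocks contain $\lceil L_0/\epsilon\rceil+1$ cut points, and so have mass at least $L_0$.

Let $S_{\alpha,j}$ be the number of spikes of type $\alpha$ arriving in block $j$. Let $\xi_{a,\alpha,j}$ count those whose source is connected to $a$. Define the cost

$$
\mathcal C_{a,\ell}=\sum_{j=\max(1,\ell-h+1)}^{\ell}\ \sum_\alpha\varphi\big(w\xi_{a,\alpha,j},\,pwS_{\alpha,j}\big).
$$

**Each threshold crossing is costly.** We claim that if $U_a(t)\ge\theta$ at a time $t$ in block $\ell$, then $\mathcal C_{a,\ell}\ge(1-\eta)I$. We may suppose $\mathcal C_{a,\ell}\le I$. Then $w\xi_{a,\alpha,j}\le\epsilon'$ for every interval block in the sum. Let $t_0$ be the start of the first block in the sum.

Define conductances $G^*_\alpha$ by giving every spike of type $\alpha$ in block $j$ the average weight $w\xi_{a,\alpha,j}/S_{\alpha,j}$. This changes nothing at cut points and preserves the integral over each block. The integrals of $G^*_\alpha$ and $G_{\alpha,a}$ over any subinterval of $[t_0,t]$ thus differ by at most $2\epsilon'$.

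Let $u$ solve Eq. (1) with $G^*_\alpha$, starting from $0$ at $t_0$. Eq. (3) and the stability property give

$$
u(t)\ge U_a(t)-4\epsilon'-U_a(t_0)\,e^{-\int_{t_0}^t(G_{\mathrm e,a}+G_{\mathrm i,a})}.
$$

If $\ell\le h$, then $t_0=0$ and the last term vanishes. Otherwise, the first $h-1$ blocks in the sum have mass $z\ge L_0$. By subadditivity, the total conductance $Z$ of $a$ over them satisfies $\varphi(Z,z)\le I$. Since $\varphi(z/2,z)>z/7>I$, we get $Z>L_0/2$. In both cases $u(t)\ge\theta'$.

The solution with the mean conductances $\bar G_\alpha$, started from $0$ at $t_0$, is at most $\bar U\le m$. Lemma 7, followed by subadditivity and homogeneity, gives

$$
(1-\eta)I\le I(\theta',m)\le\int_{t_0}^t\sum_\alpha\varphi(G^*_\alpha,\bar G_\alpha)\le\mathcal C_{a,\ell}.
$$

This proves the claim.

**Counting cascades.** The *pattern* of a cascade records which neurons fire, which are seeds, and the emission and arrival blocks of each spike. Arrivals after $T$ are assigned to block $n+1$.

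Because the delay is common, both block indices are nondecreasing functions of the emission time. The pairs of indices therefore lie on a monotone lattice path with $2n$ points, and there are at most $4^n$ such paths. For large $K$ we have $2n\le K\le N$. The number of patterns with $S$ spikes is then at most

$$
4^n3^N(2n)^S\le6^NK^S .
$$

The costs depend only on the pattern and the weights. For a fixed pattern, the $\xi_{a,\alpha,j}$ are independent binomial variables, since each source fires at most once. Integrating the Chernoff bound gives $\mathbb Ee^{(1-\eta)\varphi(\xi,\mathbb E\xi)}\le2/\eta$. Markov's inequality then yields

$$
\mathbb P\big[\mathcal C_{a,\ell}\ge(1-\eta)I\big]\le e^{-A},\qquad A=\frac{(1-\eta)^2I}{w}-2h\log\frac2\eta .
$$

These events are independent across neurons. A pattern with $S$ spikes and $S_0$ seeds is therefore realized by some subthreshold cascade with probability at most $e^{-A(S-S_0)}$.

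By the union bound, with probability at least $1-(N+1)e^{-N}$, every subthreshold cascade satisfies $A(S-S_0)\le S\log K+3N$. Multiplying by $w$ gives

$$
(1-\eta)^2I\,(S-S_0)\le\gamma S+o(N).
$$

Since $(1-\eta)^2I>\gamma$, the result follows. ∎

### S6 Appendix. Proof of Theorem 4, second part

Choose $0<z<z_m$ with $\varphi(z_\theta,z)<\gamma$, and then $c$ with $1-(1-e^{-c})e^{-z}\le m$. Put

$$
\mu=\lfloor z/(pw)\rfloor=o(N),\qquad R=\lceil N/(4\mu)\rceil=O(Kw).
$$

Take $T=Rd$, $c_{\mathrm e}=0$ and $c_{\mathrm i}=c/d$, which is allowed for $C_0$ large enough.

We construct disjoint sets $A_0,\dots,A_R$ of $\mu$ excitatory neurons, with $A_j$ firing at time $jd$. For any such sets, $\bar U\le e^{-c}$ before each arrival, and $\bar U\le m$ after it by Eq. (2). Let the seeds $A_0$ be any fixed set.

Suppose $A_1,\dots,A_j$ have been chosen by inspecting only the outgoing synapses of $A_0,\dots,A_{j-1}$, with $j<R$. At least $N/5$ excitatory neurons are unused. Conditionally on the choices so far, their numbers of inputs $\xi_a$ from $A_j$ are independent and binomial with parameters $\mu$ and $p$.

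If $\xi_a\ge x:=\lceil z_\theta/w\rceil$, then $U_a\ge1-e^{-wx}\ge\theta$ at time $(j+1)d$. As $p\to0$ and $w\to0$, Stirling's formula gives

$$
\mathbb P[\xi_a=x]=\binom\mu xp^x(1-p)^{\mu-x}=\exp\Big(-\frac{\varphi(z_\theta,z)+o(1)}w\Big)\ge K^{-1+2\zeta}
$$

for some fixed $\zeta>0$ and all large $K$.

The expected number of unused excitatory neurons with $\xi_a\ge x$ is thus at least $K^{2\zeta}/(5p)$. This exceeds $2\mu$ for large $K$, because $1/w=O(\log K)$. By the Chernoff bound, there are at least $\mu$ such neurons except with probability $e^{-K^\zeta}$. Let $A_{j+1}$ consist of the first $\mu$ of them.

All $R=O(Kw)$ steps succeed with probability tending to one, and the cascade then has $(R+1)\mu\ge N/4$ spikes. ∎

### S7 Appendix. Proof of Theorem 5

Arrange the neurons in a ring of $N/(2g)$ groups, each with $g$ excitatory and $g$ inhibitory neurons. Under $\mathsf Q$, each neuron is contacted by all the excitatory neurons of the preceding group and by none of its inhibitory neurons. All other synapses are drawn as under $\mathsf P$. Then

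$$
D(\mathsf Q\|\mathsf P)=Ng\log\frac1{p(1-p)}=O(N/w).
$$

Since $p$ is fixed and $w\log K\to0$, we have $g/\log N\to\infty$. Apply the Chernoff bound and a union bound. With probability tending to one, each neuron has $(1+o(1))pg$ inputs of each type from each group other than the preceding one, uniformly. A volley from such a group moves its voltage toward $\beta/(1+\beta)+o(1)<\theta$. The leak moves it toward $v_{\mathrm L}<\theta$. Neither can cause a spike.

By contrast, a volley from the preceding group takes any voltage to at least $1-e^{-\beta wg}\ge\theta$. The groups therefore fire in turn, one delay apart, which gives a solution of period $\mathcal T$. Under the mean weights of $\mathsf P$, every volley moves $\bar U$ toward $\beta/(1+\beta)$. Hence $\bar U\le\max\{v_{\mathrm L},\beta/(1+\beta)\}<m$.

Finally, if $Kw\to\infty$, only $2g=o(K)$ entries in each row of the weight matrix are planted. The claims about input numbers and shared inputs follow from the Chernoff bound and a union bound over pairs. ∎
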